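# Distribution-free confidence regions for solutions of linear stochastic programs with fixed matrices

Claude

*Autonomous unpublished manuscript*

We treat linear stochastic programs with any number of stages, fixed constraint matrices, bounded recourse prices, finite and relatively complete recourse, and a bounded first-stage set. No density, growth, uniqueness or strict complementarity condition is imposed. Three results are proved, with constants that are uniform in the distribution:

(i) Sampling with $N$ branches per node affects the first-stage solution no more than a change of order $N^{-1/2}$ in the cost vector. Two sample programs with shifted costs give a finite-sample confidence interval for any linear function of the solution (Section 3).

(ii) Suppose the variance of the marginal recourse costs is bounded below and $N$ exceeds a fixed threshold. Then the convex hull of a bounded number of independent sample solutions contains the whole optimal set with prescribed probability. For two stages with only the right-hand side random, and a cost vector outside finitely many hyperplanes, the variance bound holds for all distributions at once. In that case bootstrap solutions can be used as well (Section 4).

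(iii) Under the same variance bound, these regions have the smallest possible width in each direction and at each distribution, up to a constant factor in $N$ (Section 5).

## 1. Introduction

Our subject is the program with $T\ge2$ stages

$$\text{maximize } c^\top x-Q(x)\quad\text{on}\quad \mathscr X=\{x\in R^n: Px\le p\}.\tag{1.1}$$

Here $\mathscr X$ is nonempty and bounded, and $Q=Q_2$ is defined by $Q_{T+1}=0$ and

$$\begin{aligned}\varphi_s(x;h_s)&=\inf\{q_s^\top z+Q_{s+1}(z;h_s): A_sx+W_sz\le b_s\},\\ Q_s(x;h_{s-1})&=E[\varphi_s(x;h_s)\mid h_{s-1}].\end{aligned}\tag{1.2}$$

The matrices $P,A_s,W_s$ are fixed. The data $\xi_s=(b_s,q_s)$ have a joint distribution $F$, with arbitrary dependence, and $h_s=(\xi_2,\dots,\xi_s)$ is the history.

The *sample program* is built on a tree in which each nonterminal node has $N$ successors. Given the tree up to the stage of a node, the data at its successors are independent draws from the conditional distribution given that node's history. Different nodes may share their draws, as is customary for stagewise independent data. Replacing the expectations in (1.2) by averages over successors yields $Q^N$.

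Put $\mathscr X_1=\mathscr X$, and let $\mathscr X_s(h_s)$ be the set of all $z$ feasible in (1.2) for some $x\in\mathscr X_{s-1}(h_{s-1})$. We call $F$ *admissible* if, almost surely,

- $|q_s|\le L$ for all $s$, where $L$ is given;
- $\varphi_s$ is finite and conditionally integrable at every point of $\mathscr X_{s-1}$;
- no recourse problem of a sample program has the value $-\infty$.

The last condition follows from the second if $T=2$. It also holds if the feasible sets in (1.2) are bounded, or if $q_s^\top z\ge0$ on them. We discard null sets of histories and set $\varphi_s=Q_s=+\infty$ outside $\mathscr X_{s-1}$.

Dupačová [7] asked how the optimal solution responds when $F$ is sampled, contaminated or estimated. Her explicit results for simple recourse rest on positive continuous densities, a rank condition and strict complementarity. Later limit theorems [4], [5], [9] relax these hypotheses but retain a second-order structure at the solution. Such hypotheses concern the very distribution that is unknown. The confidence sets of [20] use a known growth function or level sets of the objective, and the size of those in [16] is controlled through curvature assumptions.

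For a single quantile none of this is needed, since two order statistics enclose it with a guaranteed probability whatever $F$ is. We show that (1.1) behaves in the same way.

Let $S(y)$ be the optimal set of (1.1) with $y$ in place of $c$, and define the compact set

$$\mathscr S(\varepsilon)=\bigcup_{|y-c|\le\varepsilon}S(y).$$

The sample counterparts are $S^N(y)$ and $\mathscr S^N(\varepsilon)$. The central result concerns solutions $x^1,\dots,x^K$ of independent sample programs. Under the variance condition (4.1), for every $r\ge0$ and $\alpha>0$ there are $K,R,N_0$ such that

$$\operatorname{conv}\mathscr S(r/\sqrt N)\subset\operatorname{conv}\{x^1,\dots,x^K\}\subset\operatorname{conv}\mathscr S(R/\sqrt N)\tag{1.3}$$

with probability at least $1-\alpha$ for all $N\ge N_0$. If $T=2$, $q_2$ is fixed and $c$ avoids finitely many hyperplanes, the same $K,R,N_0$ serve for every admissible $F$. Agreement among replications then certifies accuracy, because they cannot share a hidden bias.

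Below, a *constant* depends only on $T$, $L$ and the matrices unless further dependence is indicated. It never depends on $F$, $p$ or $N$. The constants can be very large, and we do not optimize them. Example 4 shows that $K$ must sometimes be exponential in $n$. We write $|\cdot|$ for the Euclidean norm and $\|f\|$ for the least Lipschitz constant of $f$ on its domain.

## 2. Conformal directions

Let $\mathscr N\subset R^k$ be a finite set containing the unit coordinate vectors. Vectors $v,v'$ are *conformal* with respect to $\mathscr N$ if $(w^\top v)(w^\top v')\ge0$ for all $w\in\mathscr N$. Let $\mathscr C(\mathscr N)$ be the class of convex functions $f:R^k\to R\cup\{+\infty\}$ such that

$$f(x+v)+f(x+v')\le f(x)+f(x+v+v')\tag{2.1}$$

for all $x$ and all conformal $v,v'$.

This class contains the linear functions and every convex function of $w^\top x$ with $w\in\mathscr N$, including indicators of half-spaces. It is closed under sums and under expectations of functions with a common domain. It grows with $\mathscr N$.

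The cones $\{d:\sigma_ww^\top d\ge0,\ w\in\mathscr N\}$, with $\sigma_w=\pm1$, will be called *cells*. They are pointed and cover the space, and two vectors in one cell are conformal. Let $\mathscr E=-\mathscr E$ be the finite set of unit vectors on their extreme rays.

Inequality (2.1) and conformal decompositions are familiar from separable convex optimization [8], [11]. Lemma 1 is a form of basis decomposition [21]. Finiteness independent of the scenario tree has a precedent in stochastic integer programming [2].

**Lemma 1.** Let $\pi:R^n\times R^l\to R^n$ be the projection and let $\mathscr N\subset R^{n+l}$ be as above. There are a finite set $\mathscr N'\subset R^n$ and a number $\kappa$ with the following property. If $\pi d=v+v'$ with $v,v'$ conformal for $\mathscr N'$, then $d=d_1+d_2$ with $d_1,d_2$ conformal for $\mathscr N$ and

$$\pi d_1=v,\qquad \pi d_2=v',\qquad |d_1|\le\kappa|v|.$$

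*Proof.* Call $B\subset\mathscr E$ independent if the vectors $\pi e$, $e\in B$, are linearly independent. Choose $\mathscr N'$ so that, for each independent $B$, the cone generated by $\pi B$ is an intersection of half-spaces with normals in $\mathscr N'$. If such a cone contains the sum of two conformal vectors, it contains both.

Write $d=\sum\lambda_ee$ with $\lambda\ge0$, where $e$ runs over the generators of a cell containing $d$. The vector $\lambda$ belongs to the polyhedron

$$\Big\{\lambda\ge0:\ \sum\lambda_e\pi e=v+v'\Big\}.$$

Hence $\lambda=\sum_i\theta_i\lambda^i+\lambda^0$, a convex combination of vertices plus a recession vector $\lambda^0\ge0$. The support of each vertex is independent. Therefore $\lambda^i=\beta^i+\gamma^i$, where $\beta^i,\gamma^i\ge0$ represent $v,v'$ on that support.

Put $d_1=\sum_i\theta_i\sum_e\beta^i_ee$ and $d_2=d-d_1$. Both lie in the cell and have the required projections. As there are finitely many independent sets, $\sum_e\beta^i_e\le\kappa|v|$. ∎

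**Lemma 2.** Let $f\in\mathscr C(\mathscr N)$ and suppose $m(x)=\inf_zf(x,z)>-\infty$ for all $x$. Then

a) $m\in\mathscr C(\mathscr N')$;

b) if $\rho$ is Lipschitz on $\operatorname{dom}f$ and $\tilde m(x)=\inf_z(f+\rho)(x,z)>-\infty$ for all $x$, then $\|\tilde m-m\|\le\kappa\|\rho\|$ on $\operatorname{dom}m$.

*Proof.* Let $v,v'$ be conformal. Take points $w=(x,z)$ and $w+d=(x+v+v',z')$ in $\operatorname{dom}f$, and split $d$ by Lemma 1. Then

$$m(x+v)+m(x+v')\le f(w+d_1)+f(w+d_2)\le f(w)+f(w+d).$$

Since $m$ is convex, minimizing over $z,z'$ gives a).

For b), take $v'=0$. All four points lie in $\operatorname{dom}f$, and

$$\begin{aligned}\tilde m(x+v)+m(x)&\le(f+\rho)(w+d_1)+f(w+d_2)\\&\le(f+\rho)(w)+f(w+d)+\kappa\|\rho\||v|.\end{aligned}$$

Minimizing over $z,z'$ gives $(\tilde m-m)(x+v)-(\tilde m-m)(x)\le\kappa\|\rho\||v|$. The points $x$ and $x+v$ were arbitrary in $\operatorname{dom}m$. ∎

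For each $u$ choose a vector $a(u)$ such that

$$e^\top a(u)\le-1\quad\text{whenever } e\in\mathscr E\text{ and } e^\top u<0.$$

A large multiple of $u$ will do. The requirement depends only on the signs of the numbers $e^\top u$. We may therefore take all $a(u)$ from a finite set $\mathscr A$, with $a(-u)=-a(u)$.

**Lemma 3.** Let $f\in\mathscr C(\mathscr N)$ be proper and let $\rho$ be Lipschitz on its domain. Suppose that $x$ maximizes $y^\top(\cdot)-f$ and $x'$ maximizes $y'^\top(\cdot)-f-\rho$. If

$$|y'-y-\tau a(u)|+\|\rho\|<\tau,$$

then $u^\top x'\ge u^\top x$.

*Proof.* Write $x'-x=\sum\lambda_ee$, with $\lambda_e>0$ and all $e\in\mathscr E$ in one cell. For each term $v=\lambda_ee$, optimality and (2.1) give

$$y^\top v\le f(x+v)-f(x)\le f(x')-f(x'-v)\le y'^\top v+\rho(x'-v)-\rho(x').\tag{2.2}$$

Thus $e^\top(y'-y)\ge-\|\rho\|$. If $e^\top u<0$, the hypothesis would give $e^\top(y'-y)<-\|\rho\|$. Hence $e^\top u\ge0$ for every term. ∎

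**Lemma 4.** There is a number $\kappa$, depending only on $\mathscr N$, with the following property. If a random finite function $f\in\mathscr C(\mathscr N)$ is almost surely differentiable at $x$ and $x'$, with integrable gradients, then

$$E|\nabla f(x')-\nabla f(x)|\le\kappa\,|E\nabla f(x')-E\nabla f(x)|.$$

*Proof.* The cells with interior points cover the space. Fix a unit ball in each, and let $\kappa$ bound the norms of their centres. Let $w$ be the centre in such a cell containing $x'-x$, and put $\Delta=\nabla f(x')-\nabla f(x)$.

For $v$ in this cell and $\eta>0$, (2.1) gives $f(x+\eta v)-f(x)\le f(x'+\eta v)-f(x')$. Hence $v^\top\Delta\ge0$. For $\Delta\neq0$, the choice $v=w-\Delta/|\Delta|$ yields $|\Delta|\le w^\top\Delta$. Since $w$ is not random, taking expectations finishes the proof. ∎

If $f\in\mathscr C(\mathscr N)$ is proper on $R^k$ and $\|f\|\le M$, we shall use its extension

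$$\bar f(x)=\inf_z\Big\{f(z)+M\sum_i|x_i-z_i|\Big\}.\tag{2.3}$$

It is finite, $M\sqrt k$-Lipschitz, and equal to $f$ on $\operatorname{dom}f$. By Lemma 2, it lies in a class $\mathscr C(\mathscr N'')$ with $\mathscr N''$ determined by $\mathscr N$ alone.

## 3. Empirical distributions

We first check that Section 2 applies to (1.2). By Lemma 2a) and forward induction, the indicator of $\mathscr X_s(h_s)$ lies in a class determined by the matrices. The function $\varphi_s$ is the infimum over $z$ of $q_s^\top z+Q_{s+1}(z)$ plus the indicator of

$$\{(x,z):x\in\mathscr X_{s-1},\ A_sx+W_sz\le b_s\}.$$

Backward induction with Lemma 2a) gives the first assertion below. Lemma 2b), with this indicator as $f$, gives the second:

$$\varphi_s,Q_s\in\mathscr C(\mathscr N_s),\qquad \|\varphi_s\|,\|Q_s\|\le L_s:=\kappa_s(L+L_{s+1}).\tag{3.1}$$

Here $L_{T+1}=0$, and $\mathscr N_s,\kappa_s$ depend only on the matrices. From now on, $a(u)$ and $\mathscr A$ refer to $\mathscr N_2$.

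For a random variable $Y$, write $[Y]=\inf\{t>0:E\exp(Y^2/t^2)\le2\}$ for its sub-Gaussian norm.

**Lemma 5.** Let $f,f^1,\dots,f^N$ be independent, identically distributed members of $\mathscr C(\mathscr N)$. Suppose they have a common nonempty, nonrandom domain on which they are integrable and $M$-Lipschitz. Then

$$\Big[\,\Big\|N^{-1}\sum_\nu f^\nu-Ef\Big\|\,\Big]\le CM/\sqrt N,$$

where $C$ depends only on $\mathscr N$.

*Proof.* By (2.3) and scaling, it suffices to treat finite 1-Lipschitz functions on $R^k$.

Let $D$ be a countable dense set of differentiability points of $Ef$. Almost surely $f$ is differentiable on $D$, since the jumps of its one-sided partial derivatives there are nonnegative and have mean zero. The gradient of a convex function is continuous on the set where it exists. Writing $E_N$ for the sample average, we conclude that the Lipschitz constant in question is at most

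$$Y=\sup_{x\in D}|E_N\nabla f(x)-E\nabla f(x)|.$$

Apply Lemma 4 to the empirical distribution. For $x,x'\in D$,

$$E_N|\nabla f(x)-\nabla f(x')|^2\le2\kappa\,|E_N\nabla f(x)-E_N\nabla f(x')|.$$

The vectors $E_N\nabla f(x)$ lie in the unit ball of $R^k$. For $0<\eta\le2$, the class of gradients can therefore be covered by $(C/\eta)^{2k}$ balls of radius $\eta$ in the empirical $L^2$ metric. Symmetrization and the entropy integral bound [19, Lemma 2.3.1 and Corollary 2.2.8], applied to each coordinate, give $EY\le C/\sqrt N$.

Changing one observation changes $Y$ by at most $2/N$. The bounded differences inequality now gives the assertion. ∎

**Theorem 1.** There is a constant $C$ with the following property. For every admissible $F$, every $N\ge1$ and every $\tau>0$, the following hold together with probability at least $1-2\exp(-N\tau^2/C)$.

a) $\|Q^N-Q\|<\tau$ on $\mathscr X$.

b) $S^N(c)\subset\mathscr S(\tau)$ and $S(c)\subset\mathscr S^N(\tau)$.

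c) For every $u$ and all $x^\pm\in S^N(c\pm\tau a(u))$,

$$u^\top x^-\le u^\top x\le u^\top x^+\quad\text{for all }x\in S(c),$$

and $x^\pm\in\mathscr S(C\tau)$.

*Proof.* For a node $h$ of stage $s-1$, let $\Delta_s(h)$ be the Lipschitz constant of the difference between the sample and true versions of $Q_s$. Let $h'$ run over the successors of $h$. Lemma 2b) gives

$$\Delta_s(h)\le\Big\|\frac1N\sum_{h'}\varphi_s(\cdot;h')-Q_s(\cdot;h)\Big\|+\frac{\kappa_s}N\sum_{h'}\Delta_{s+1}(h'),\qquad\Delta_{T+1}=0.$$

Condition on the tree up to stage $s-1$. By (3.1) and Lemma 5, the first term has sub-Gaussian norm at most $C/\sqrt N$. The triangle inequality and backward induction give the same conditional bound for $\Delta_s(h)$, with a larger constant. Markov's inequality proves a).

For later use, put $\tilde Q=N^{-1}\sum_\nu\varphi_2(\cdot;\xi_2^\nu)$. The same induction shows that

$$\big[\|Q^N-\tilde Q\|\big]\le C/\sqrt N\quad\text{conditionally on }\xi_2^1,\dots,\xi_2^N.\tag{3.2}$$

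Suppose a) holds and $x'\in S^N(y')$. Then $x'$ minimizes the convex function $Q(x)-y'^\top x+\tau|x-x'|$. By the subdifferential sum rule, $x'\in S(y)$ for some $y$ with $|y-y'|\le\tau$. The roles of $Q$ and $Q^N$ can be exchanged. This proves b) and the last assertion of c).

The inequalities in c) are Lemma 3 for $u$ and $-u$, with $f=Q$ and $\rho=Q^N-Q$. ∎

For $T=2$, estimates like a) are known; see [12], [14] and, for convex-composite losses, [13]. Related strong laws are given in [18]. For general convex integrands, even uniform convergence of subgradients can fail [17].

The standard multistage estimate [15] controls only the values of $Q^N-Q$. Under quadratic growth it yields distance of order $N^{-1/4}$ from $S(c)$, up to logarithms. Part b) yields $N^{-1/2}$, because the loss at $x\in\mathscr S(\tau)$ is at most $\tau\operatorname{dist}(x,S(c))$.

**Example 1 (explicit intervals).** Take the simple recourse function $\sum_{i=1}^mq_i((Ax)_i-b_i)^+$ of [7], with fixed $q_i>0$. Let $\mathscr X$ be a box and $A$ totally unimodular. Let $\mathscr N$ consist of the rows of $A$ and the coordinate vectors. By Cramer's rule, each generator $e$ can be rescaled so that $e$ and $Ae$ have entries in $\{0,\pm1\}$.

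Apply the Dvoretzky–Kiefer–Wolfowitz–Massart inequality to the $m$ marginals. With probability at least $1-\alpha$, all slopes of $Q^N-Q$ along these generators are bounded in modulus by

$$\tau_0=\Big(\sum_iq_i\Big)\sqrt{\frac{\log(2m/\alpha)}{2N}}.$$

Solve the sample program with $c_j$ lowered and then raised by any $\tau>\tau_0$. By (2.2), the two resulting values of $x_j$ enclose the $j$-th coordinate of every true solution. This holds simultaneously for all $j$, for any dependence among the $b_i$.

**Example 2 (a random matrix).** Part a) can fail for a single distribution if a matrix is random. Let $x\in[0,1]$, and choose $z\in[0,1]$ at a deterministic second stage. At the third stage pay

$$\zeta z+(Uz-U^2-x)^+,$$

where $U$ is uniform on $[0,1]$ and $\zeta$ is an independent symmetric sign. Then $Q=0$.

Use a common third-stage sample, put $\varepsilon=-E_N\zeta$, and consider the event $N^{-1/2}\le\varepsilon\le1/4$. Its probability has a positive limit. The choice $z=2\sqrt\varepsilon$ shows that $Q^N(\varepsilon)\le-2\varepsilon^{3/2}$.

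At $x=0$ and $z=\frac32\sqrt\varepsilon$, the slope of the sample cost in $z$ is

$$-\varepsilon+E_NU1_{\{U\le z\}}=(1/8+o_P(1))\varepsilon.$$

With conditional probability tending to one, the minimizer thus lies below this $z$, so that $Q^N(0)\ge-\frac32\varepsilon^{3/2}$. Then $\|Q^N-Q\|\ge\frac12N^{-1/4}$.

## 4. Replicated solutions

Write $\varphi=\varphi_2$ and $\xi=\xi_2$. Since $\varphi=+\infty$ outside $\mathscr X$, its subgradients may include normals of active constraints.

Call the program *$\delta$-nondegenerate* if, for some $x^*\in S(c)$, there is a random vector $g$ with

$$g\in\partial\varphi(x^*;\xi)\ \text{a.s.},\qquad Eg=c,\qquad|g|\le1/\delta,\qquad\operatorname{var}g\succeq\delta I.\tag{4.1}$$

The vector $g$ may depend on auxiliary randomization as well as on $\xi$.

In the smooth unconstrained case, $\operatorname{var}g$ is the middle factor of the asymptotic variance matrix in [7, Section 2]. Nothing is required of the outer factors, which involve the Hessian. In the classical two-stage model, the condition can be secured without knowing $F$.

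**Lemma 6.** Let $T=2$ and let $q_2$ be fixed. Put

$$V=\{A_2^\top\lambda:\ \lambda\text{ is a vertex of }\{\lambda\ge0:W_2^\top\lambda=-q_2\}\},$$

and denote the rows of $P$ by $P_j$. Assume that $c$ is *in general position*: it belongs to no set

$$\operatorname{conv}V'+\operatorname{cone}\{P_j:j\in J\},\qquad \emptyset\ne V'\subset V,$$

of dimension less than $n$. Then there is $\delta>0$, depending only on the matrices, $q_2$ and $c$, such that the program is $\delta$-nondegenerate for every admissible $F$.

*Proof.* By linear programming duality, $\varphi(\cdot;\xi)$ coincides on $\mathscr X$ with a maximum of affine functions with slopes in $V$. The optimality condition at $x^*$ gives

$$c=Eg_0+\sum_j\mu_jP_j,$$

where $g_0$ lies in the convex hull of the active slopes and $\mu\ge0$ is supported on active constraints. By randomization, take $g_0$ itself to be an active slope. By Carathéodory's theorem, take the $P_j$ with $\mu_j>0$ to be linearly independent. Then $|\mu|\le M$, with $M$ independent of $F$ and $p$.

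Let $\eta_j$ be independent variables, independent of $(\xi,g_0)$, equal to $0$ or $2$ with equal probabilities. The vector $g=g_0+\sum\mu_j\eta_jP_j$ is a uniformly bounded subgradient with mean $c$, and

$$\operatorname{var}(u^\top g)=\operatorname{var}(u^\top g_0)+\sum_j\mu_j^2(P_j^\top u)^2.\tag{4.2}$$

Consider all triples formed by a law of $g_0$ on $V$, a vector $\mu\ge0$ and a unit vector $u$, subject to $|\mu|\le M$ and $Eg_0+\sum\mu_jP_j=c$. They form a compact set. If (4.2) vanished at one of them, the supports of $g_0$ and $\mu$ would contradict general position. Hence (4.2) has a positive minimum. ∎

General position excludes a subset of finitely many hyperplanes, fixed before $F$ is chosen. It does not imply uniqueness, strict complementarity or any rate of growth.

**Lemma 7.** Let $F$ be admissible and the program $\delta$-nondegenerate. There are constants $\varepsilon_0,\delta'>0$, depending also on $\delta$, with the following property. Whenever $|y-c|\le\varepsilon_0$ and $x'\in S(y)$, some random vector $g'$ satisfies

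$$g'\in\partial\varphi(x';\xi)\ \text{a.s.},\qquad Eg'=y,\qquad |g'|\le1/\delta',\qquad\operatorname{var}g'\succeq\delta'I.$$

*Proof.* Let $|y-c|\le1$. Form $\bar\varphi$ by (2.3) with $M=L_2+1/\delta+2$, and put $M'=M\sqrt n$ and $\bar Q=E\bar\varphi$. Since $|g|\le M$, we have $g\in\partial\bar\varphi(x^*;\xi)$.

Let $\Pi$ be the Euclidean projection onto $\mathscr X$. As $|\Pi x-z|\le|x-z|$ for $z\in\mathscr X$,

$$\bar\varphi(x;\xi)\ge\varphi(\Pi x;\xi)+(M-L_2)\operatorname{dist}(x,\mathscr X).$$

Also $|y|\le M-L_2-1$. Therefore $\bar Q(x)-y^\top x$ is coercive, and $x'$ minimizes it on $R^n$.

For $\eta>0$ define the random function

$$f_\eta(x)=\min_z\Big\{\bar\varphi(x+z;\xi)-g^\top z+\frac{|z|^2}{2\eta}\Big\}.$$

This is a Moreau envelope up to a linear term. It is differentiable and $M'$-Lipschitz, and

$$\nabla f_\eta(x^*)=g,\qquad\bar\varphi-2M'^2\eta\le f_\eta\le\bar\varphi.$$

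Because $|z|^2$ is separable, Lemma 2a) places $f_\eta$ in a class that does not depend on $\eta,\xi,g$.

Let $x_\eta$ minimize $Ef_\eta(x)-y^\top x$, and put $g_\eta=\nabla f_\eta(x_\eta)$. Then $Eg_\eta=y$, and Lemma 4 gives

$$E|g_\eta-g|\le\kappa|y-c|.\tag{4.3}$$

To pass to the limit, define

$$\Gamma(v;\xi)=\sup_x\{\bar\varphi(x';\xi)+v^\top(x-x')-\bar\varphi(x;\xi)\}.$$

This function is nonnegative, convex and lower semicontinuous in $v$. It vanishes exactly on $\partial\bar\varphi(x';\xi)$. From $\bar\varphi(x;\xi)\ge f_\eta(x_\eta)+g_\eta^\top(x-x_\eta)$ we obtain

$$E\Gamma(g_\eta;\xi)\le\bar Q(x')-Ef_\eta(x_\eta)+y^\top(x_\eta-x')\le2M'^2\eta.$$

Let $g'$ be a weak $L^2$ limit of $g_\eta$ along a sequence $\eta\to0$. Mazur's and Fatou's lemmas give $E\Gamma(g';\xi)=0$. Thus $g'\in\partial\bar\varphi(x';\xi)\subset\partial\varphi(x';\xi)$ almost surely.

The limit has mean $y$, is bounded by $M'$, and satisfies (4.3). Its variance matrix therefore differs from $\operatorname{var}g$ by at most $C|y-c|$, where $C$ depends also on $\delta$. It remains to choose $\varepsilon_0$ small. ∎

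**Theorem 2.** Let $F$ be admissible and $r\ge0$. Let $x^1,\dots,x^K$ be any measurably chosen solutions of $K$ independent sample programs, and let $H$ be their convex hull. Assume one of the following.

(i) The program (1.1) is $\delta$-nondegenerate, and each sample program uses the cost vector $c$.

(ii) The $k$-th sample program uses $c+\zeta^k/\sqrt N$, where the $\zeta^k$ are independent standard normal vectors, independent of the trees.

Then there are constants $\theta\in(0,1)$ and $N_0$, depending also on $r$ and in case (i) on $\delta$, and a constant $C$, such that for all $N\ge N_0$, $K\ge1$ and $R>0$:

a) $\Pr\{\mathscr S(r/\sqrt N)\subset H\}\ge1-|\mathscr A|(1-\theta)^K$;

b) $\Pr\{H\subset\operatorname{conv}\mathscr S(R/\sqrt N)\}\ge1-2K\exp(-R^2/C)$.

In case (ii) one can take $N_0=1$.

*Proof.* By the proof of Theorem 1b), each $x^k$ belongs to $\mathscr S(\varepsilon)$ with $\varepsilon=\|Q^N-Q\|$, increased by $|\zeta^k|/\sqrt N$ in case (ii). In both cases $[\varepsilon]\le C/\sqrt N$, and a union bound proves b).

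For a), we construct for each $a\in\mathscr A$ an event $E_a$ concerning a single replication. It will have probability at least $\theta$, and on it every solution $\hat x$ of that replication will satisfy

$$u^\top\hat x\ge u^\top x\quad\text{for all }x\in\mathscr S(r/\sqrt N)\text{ and all }u\text{ with }a(u)=a.\tag{4.4}$$

If every $E_a$ occurs in some replication, no hyperplane strictly separates a point of $\mathscr S(r/\sqrt N)$ from $H$. This gives a).

Choose a constant $C_1$ such that both $\|Q^N-Q\|\le C_1/\sqrt N$ and $\|Q^N-\tilde Q\|\le C_1/\sqrt N$ have probability at least $1/2$. By (3.2), the latter can be required conditionally on the second-stage data.

In case (ii), let $E_a$ be the event

$$\|Q^N-Q\|\le C_1/\sqrt N,\qquad|\zeta-(C_1+r+2)a|\le1.$$

Its probability is bounded below by independence. Lemma 3 with $\tau=(C_1+r+2)/\sqrt N$ gives (4.4).

In case (i), put $y_a=c+(r+1)a/\sqrt N$ and choose $x_a\in S(y_a)$. Lemma 3 with $\rho=0$ shows that (4.4) holds with $x_a$ in place of $\hat x$.

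For large $N$, Lemma 7 supplies a random subgradient $g'$ at $x_a$ with mean $y_a$. Attach a copy $g^\nu$ to each second-stage observation $\xi^\nu$, using randomization independent of the tree. Their average $\bar g$ belongs to $\partial\tilde Q(x_a)$, so $x_a$ maximizes $\bar g^\top x-\tilde Q(x)$. Let $E_a$ be the event

$$\|Q^N-\tilde Q\|\le C_1/\sqrt N,\qquad|\sqrt N(c-\bar g)-(C_1+2)a|\le1.$$

On this event apply Lemma 3 with $f=\tilde Q$, $\rho=Q^N-\tilde Q$ and $\tau=(C_1+2)/\sqrt N$. It gives $u^\top\hat x\ge u^\top x_a$ whenever $a(u)=a$, and (4.4) follows.

The second condition in $E_a$ says that $\sqrt N(\bar g-y_a)$ lies in the unit ball centred at $-(C_1+r+3)a$. The summands are uniformly bounded and have variance at least $\delta'I$. Hence the corresponding normal probability of this ball is uniformly bounded below. By the multivariate Berry–Esseen theorem [3], the true probability differs from it by at most $C(n,\delta')/\sqrt N$. It is thus at least $2\theta$ for $N\ge N_0$.

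Given all $(\xi^\nu,g^\nu)$, the first condition has probability at least $1/2$. Therefore $\Pr(E_a)\ge\theta$. ∎

This proves (1.3). Since Lemma 6 covers empirical distributions too, the replications can be drawn from a single data set.

**Corollary.** Assume the hypotheses of Lemma 6 and let $\alpha>0$. There are $K,R,N_0$, depending only on the matrices, $q_2,c,\alpha$, with the following property. Let $F$ be admissible and $N\ge N_0$. Draw one sample of size $N$, and let $H$ be the convex hull of solutions for $K$ bootstrap resamples of size $N$. Then

$$\Pr\{S(c)\subset H\subset\operatorname{conv}\mathscr S(R/\sqrt N)\}\ge1-\alpha.$$

*Proof.* By Theorem 1, choose $r$ so that $\|Q^N-Q\|<r/\sqrt N$, and hence $S(c)\subset\mathscr S^N(r/\sqrt N)$, except with probability $\alpha/3$.

Conditionally on the sample, apply Lemma 6 and Theorem 2 to the empirical distribution. Choose $K$ so that $\mathscr S^N(r/\sqrt N)\subset H$ except with probability $\alpha/3$.

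Finally, by Theorem 1a), choose $R$ so that all $K$ bootstrap recourse functions are within $(R-r)/\sqrt N$ of $Q^N$ in the Lipschitz seminorm, except with probability $\alpha/3$. Their solutions then lie in $\mathscr S(R/\sqrt N)$. ∎

Consistency of the bootstrap is not needed here.

Convex hulls of replicated estimates were developed as confidence regions in [10], where a bound on the median bias is the required input. Theorem 2 supplies such a bound uniformly, without a limit law for the solutions. Random linear perturbations, as in case (ii), are used in [1] to find approximately stationary points. It is well known that combining solutions of single-scenario problems can miss the stochastic solution [22]. Under the hypotheses of Lemma 6, a fixed number $N_0$ of scenarios per problem suffices for the convex hull to reach it, for every admissible distribution.

**Example 3 (exceptional costs).** General position cannot simply be omitted. Let $\mathscr X=[0,1]^2$, $\varphi=(x_1-b_1)^++(x_2-b_2)^+$ and $c=(1/2,1/2)$. Take $b=(U,U^2)$ with $U$ uniform on $[0,1]$. For odd $N$, the unique sample solution is $(M,M^2)$, where $M$ is the sample median of $U$. By strict convexity of the parabola, almost surely no finite number of replications has the true solution $(1/2,1/4)$ in its convex hull.

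**Example 4 (number of replications).** Let $\mathscr X=\{x\in[0,1]^n:x_i\le x_1\text{ for all }i\}$ and $\varphi=\sum_i(x_i-b_i)^+$. Take $c\in[1/4,3/4]^n$ in general position. Let the $b_i$ be independent, with continuous, strictly increasing distribution functions satisfying $F_i(1/2)=c_i$. The true solution is $(1/2,\dots,1/2)$.

Put $e_i=c_i-F_{i,N}(1/2)$, where $F_{i,N}$ is the empirical marginal. After maximization over $x_2,\dots,x_n$, the sample objective has slope $e_1+\sum_{i\ge2}e_i^+$ at $x_1=1/2$. Hence

$$\limsup_{N\to\infty}\Pr\{\hat x_1\le1/2\}\le\Pr\Big\{Z_1+\sum_{i\ge2}Z_i^+\le0\Big\}\le Ee^{-Z_1}\prod_{i\ge2}Ee^{-Z_i^+},$$

where the $Z_i$ are independent centred normal variables with variances $c_i(1-c_i)$. The right-hand side is exponentially small in $n$. Thus $K$ must be exponentially large here, whereas Theorem 1c) needs only two programs for each linear function.

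## 5. Contaminated distributions

The sets $\mathscr S(\varepsilon)$ also describe the effect of contamination, and this yields a matching lower bound for confidence regions. The reweighting used below is a standard device for local lower bounds; compare [6]. Lemma 7 makes it available without smoothness or growth conditions.

Write $d(F,F')$ for the total variation distance. The *width* of a set $B$ in direction $u$ is $\sup_{x,x'\in B}u^\top(x-x')$.

**Theorem 3.** Let $F$ be admissible.

a) There is a constant $C$ such that the recourse function $Q'$ of any admissible $F'$ satisfies $\|Q'-Q\|\le C\,d(F,F')$. In particular, if $F'=(1-t)F+tG$ is admissible, all its optimal solutions lie in $\mathscr S(Ct)$.

Assume further that the program is $\delta$-nondegenerate. Then there is a constant $C_2$, depending also on $\delta$, for which the following hold.

b) Let $0<t\le1/2$. Every point of $\mathscr S(t/C_2)$ is optimal, with cost vector $c$, for some admissible $F'=(1-t)F+tG$. One can choose $dF'/dF$ to be a function of $\xi_2$ with values in $[1-t,1+t]$.

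c) Let a random set $B$ be computed from $N$ independent observations of $\xi_2$ and any further draws from the conditional distributions of the later stages. Suppose that, under each $F'$ of the kind in b), $B$ covers each optimal solution with probability at least $1-\alpha$. Then, for every $u$ and $0<\beta\le1/2$,

$$\Pr\nolimits_F\Big\{\operatorname{width}_uB\ge\operatorname{width}_u\mathscr S\Big(\frac{\beta}{C_2\sqrt N}\Big)\Big\}\ge1-2\alpha-2\beta.$$

*Proof.* a) Let $F_s(h),F'_s(h)$ be the conditional distributions of $\xi_s$, and put $\Delta_s(h)=\|Q'_s(\cdot;h)-Q_s(\cdot;h)\|$. Separate off the common part of the two distributions. Lemma 2b) and (3.1) give

$$\Delta_s(h)\le2L_s\,d(F_s(h),F'_s(h))+\kappa_s\int\Delta_{s+1}(h,\xi_s)\,(F_s(h)\wedge F'_s(h))(d\xi_s).$$

On iterating, histories are integrated against measures dominated by the corresponding marginals of both $F$ and $F'$. Moreover,

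$$E_F\,d(F_s(h),F'_s(h))\le2d(F,F').$$

This follows from the triangle inequality, applied to the law that draws $h$ from $F$ and then $\xi_s$ from $F'_s(h)$. The bound on $\|Q'-Q\|$ follows, and the inclusion is obtained as in Theorem 1b).

b) Let $x'\in S(y)$ with $|y-c|\le t/C_2$. For large $C_2$, Lemma 7 provides $g'$. Put

$$w=1+(c-y)^\top(\operatorname{var}g')^{-1}(g'-y).$$

Then $Ew=1$ and $Ewg'=c$. Increasing $C_2$ if necessary, we also have $|w-1|\le t$.

Define $F'$ by $dF'/dF=E[w\mid\xi_2]$. The later conditional distributions are unchanged, $F'$ is admissible, and $F'\ge(1-t)F$. For $x\in\mathscr X$,

$$Q'(x)-Q'(x')=E\,w\{\varphi(x;\xi)-\varphi(x';\xi)\}\ge E\,wg'^\top(x-x')=c^\top(x-x').$$

Thus $x'$ is optimal for $F'$.

c) Apply b) with $t=\beta/\sqrt N$. The Kullback–Leibler divergence between the two laws of $\xi_2$ is at most their $\chi^2$ divergence, hence at most $t^2$. Later draws add nothing, because their conditional laws agree. By Pinsker's inequality, the laws of all the data are within $t\sqrt{N/2}\le\beta$ in total variation.

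Consequently, each point of $\mathscr S(t/C_2)$ belongs to $B$ with $F$-probability at least $1-\alpha-\beta$. Apply this to a minimizer and a maximizer of $u^\top x$ on that set. ∎

With any prescribed probability, the hulls of Section 4 and the points $x^\pm$ of Theorem 1 lie in $\operatorname{conv}\mathscr S(R/\sqrt N)$ for a suitable $R$. After $N$ is multiplied by $(C_2R/\beta)^2$, they lie in the convex hull of the set in Theorem 3c). This is the optimality announced in (iii). It holds at each $\delta$-nondegenerate distribution separately and, under the hypotheses of Lemma 6, at every admissible distribution.

Part a) also applies to estimated parameters. If an admissible parametric family is Lipschitz in total variation, the solutions computed from an estimate are exact solutions of the true program with a changed cost vector. That change is at most proportional to the estimation error.
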